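# Additive and Multiplicative Capacities of Metric Differential Privacy as Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information a metrically private mechanism can transmit. Fernandes, McIver, Palamidessi and Ding proposed two benchmarks for this, the multiplicative and additive *capacities* of a privacy type, and computed them by two separate linear programs. We ask whether the two are related, and which feature of the metric they measure.

We show that, on a logarithmic scale and per unit of privacy budget, they are the two halves of a single continuous non-decreasing function on the real line. This function rises from $0$ to the radius of the space of secrets, and at the origin it equals Bergman's mapping radius. The proof rests on a nonexpansive form of the power-mean inequality, which lets us raise a private mechanism to any positive real power with no privacy cost for normalisation.

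It follows that $\mathcal{ML}^+\ge 1-1/\mathcal{ML}^\times$ for every privacy type, although this fails for individual mechanisms, and that doubling $\varepsilon$ at most squares the multiplicative capacity. It also follows that every convex Euclidean domain of circumradius $R$ has additive capacity exactly $1-e^{-\varepsilon R}$, whatever its shape or dimension. We give a simple mechanism attaining this value. The Laplace mechanism attains it only on balls.

## I. Introduction

Differential privacy [1] limits how far the output of a mechanism may depend on its input. Within that limit, a designer would like the mechanism that is most useful to every consumer. For counting queries and monotone losses there is one [2], but for most other queries there is none [3].

Fernandes et al. [4] examined this problem for metric differential privacy [5], which includes the central model, the local model and geo-indistinguishability [6]. Throughout the paper $(\mathcal X,d)$ is a compact metric space, for instance a finite one, of diameter $D>0$.

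**Definition 1** (Metric privacy type). For $\varepsilon>0$, the privacy type $\mathcal T_\varepsilon$ consists of the channels $M$ from $\mathcal X$ to a finite output set that satisfy $M_{x,y}\le e^{\varepsilon d(x,x')}M_{x',y}$ for all $x,x',y$.

Having found universally optimal mechanisms to be rare, they proposed to benchmark a type by the greatest leakage of any of its members. The multiplicative and additive capacities of a channel are

$$\mathcal{ML}^\times(M)=\sum_y\max_x M_{x,y},\qquad \mathcal{ML}^+(M)=1-\sum_y\min_x M_{x,y},\tag{1}$$

and the *privacy type capacities* $\mathcal{ML}^\times(\mathcal T_\varepsilon)$ and $\mathcal{ML}^+(\mathcal T_\varepsilon)$ are their suprema over $\mathcal T_\varepsilon$.

The two suprema are in general attained by different mechanisms. Apart from the line and the discrete metric, [4] obtains them numerically, for one space and one $\varepsilon$ at a time. Our aim is to explain how they depend on $\varepsilon$, on the geometry of $\mathcal X$, and on each other.

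### A. Contributions

1. We prove that
$$r(-\varepsilon)=\frac1\varepsilon\ln\mathcal{ML}^\times(\mathcal T_\varepsilon),\qquad r(\varepsilon)=\frac1\varepsilon\ln\frac1{1-\mathcal{ML}^+(\mathcal T_\varepsilon)}\tag{2}$$
extends to a continuous non-decreasing function on $\mathbb R$, and we identify its values at $-\infty$, $0$ and $+\infty$ (Thm. 5). No symmetry or other structure is assumed.

2. We construct real powers of a private mechanism (Cor. 4), avoiding the factor two that normalisation usually costs.

3. We deduce a sharp inequality between the two capacities, the best exponential bounds for them, and laws for how they scale with $\varepsilon$ (Cors. 6 and 7).

4. We determine the additive capacity exactly for convex domains in Euclidean or hyperbolic space, for grids with a central point, and for histograms whose number of bins divides the population (Thms. 8 and 9, §V). On convex Euclidean domains we also find the optimal $\ell_{\rm nib}$ loss for every finitely supported prior (Thm. 10).

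### B. Related Work

The closest work is [4]. Bounds on multiplicative capacity under differential privacy go back to Barthe and Köpf [7] and to Alvim et al. [8], who treat highly symmetric adjacency graphs. ElSalamouny et al. [9] give the exact value for metrics under which the uniform prior is "regular". These exact values come from averaging the privacy constraints, a method we recall as Lem. 2. In §V-D our bound is strictly better than any obtainable that way.

The quantity $1-\mathcal{ML}^+(M)$ is the Doeblin coefficient of $M$. Makur and Singh [10] study both sums in (1) for a fixed channel, and Lee et al. [11] apply Doeblin-type contraction to local privacy. In the shuffle model the same coefficient is the mass of the privacy blanket of Balle et al. [12], who bound it for locally private mechanisms and compute it for standard ones. Boedihardjo et al. [13] relate the best expected error under metric privacy to packing numbers, up to constants. To our knowledge, no earlier work relates the two type capacities or proves either half of the monotonicity of (2).

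We borrow several ideas. The mapping radius is due to Bergman [14]. The formula in Lem. 3 adapts the serial cost-sharing rule of Moulin and Shenker [15], and its nonexpansiveness uses an observation of Crandall and Tartar [16]. The mechanism of Def. 4 is a relative of report-noisy-max with exponential noise [17] and of the $K$-norm mechanism [18].

### C. Organisation of the Paper

§II collects the notions we need. §III characterises the two capacities and proves the main theorem. §IV derives the bounds and exact values, and §V applies them to examples. The central arguments appear in the body, and the remaining proofs are in the appendix.

## II. Capacities, means and radii

### A. Channel capacities

For finite $\mathcal X$, the expressions in (1) come from the miracle theorems of Quantitative Information Flow [19]. The first is the largest ratio of posterior to prior vulnerability, over all priors and non-negative gain functions. The second is the largest difference, over all priors and vulnerabilities with values in $[0,1]$. Also, $1-\mathcal{ML}^+(M)$ is the largest probability with which an implementation of $M$ can avoid reading its input [10].

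We take (1) as the definition. We discard zero columns, so that each column of a private mechanism is positive and continuous.

**Remark 1.** Nothing is lost by using finite output sets. For a general mechanism, define the capacities as suprema over finite sets $F\subseteq\mathcal X$, with densities and integrals in (1). Now merge outputs according to the point of $F$ at which the density is largest (respectively smallest). This gives a member of $\mathcal T_\varepsilon$ with the same capacity on $F$.

### B. Means and radii

Let $\lambda_1,\dots,\lambda_k$ be *weights*, by which we mean positive numbers summing to $1$. For $a\in\mathbb R^k$ put

$$\langle a\rangle_p=\frac1p\ln\sum_i\lambda_ie^{pa_i}\quad(p\ne0),\qquad \langle a\rangle_0=\sum_i\lambda_ia_i .$$

In terms of the increasing function $\varphi_p(z)=\int_0^ze^{ps}\,ds$, both cases read

$$\varphi_p(\langle a\rangle_p)=\sum_i\lambda_i\varphi_p(a_i).\tag{3}$$

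These means are increasing in $a$ and satisfy $\langle a+c\rangle_p=\langle a\rangle_p+c$ for constants $c$.

**Definition 2** (Radius and mapping radius). Put

$$\operatorname{rad}\mathcal X=\min_{c\in\mathcal X}\max_{x}d(c,x),\qquad \operatorname{mrad}\mathcal X=\sup_{f}\,\inf_{c\in E}\,\max_x\|f(x)-c\|,$$

where $f$ ranges over the nonexpansive maps from $\mathcal X$ into real normed spaces $E$.

The second quantity is the mapping radius of $\mathcal X$ in normed spaces [14]. Its centre need not be a secret. We always have $D/2\le\operatorname{mrad}\mathcal X\le\operatorname{rad}\mathcal X\le D$.

## III. Characterising privacy type capacities

In this section we place both capacities, together with the mapping radius, in a one-parameter family of extremal problems. We then show how to carry a solution from one value of the parameter to another.

### A. Mechanisms as balanced families

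**Definition 3** (Balanced family). A *$p$-balanced family of level $\rho$* consists of finitely many $1$-Lipschitz functions $a_i:\mathcal X\to\mathbb R$, with weights $\lambda_i$, such that

- $\langle a(x)\rangle_p=\rho$ for every $x\in\mathcal X$, and
- each $a_i$ is non-positive at some point.

We write $r(p)$ for the supremum of the levels of $p$-balanced families.

The zero function shows that $r(p)\ge0$. The notation agrees with that of the introduction.

**Lemma 1.** *The identities (2) hold for all $\varepsilon>0$, and $r(0)=\operatorname{mrad}\mathcal X$.*

*Proof.* Let $p=\pm\varepsilon$. A $p$-balanced family gives the mechanism
$$M_{x,i}=\lambda_ie^{p(a_i(x)-\rho)}$$
in $\mathcal T_\varepsilon$. At a point where $a_i\le0$, this entry is at most $\lambda_ie^{-\varepsilon\rho}$ if $p=\varepsilon$, and at least $\lambda_ie^{\varepsilon\rho}$ if $p=-\varepsilon$. Summing over $i$ proves "$\le$" in (2).

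Conversely, take $M\in\mathcal T_\varepsilon$. Let $m_i$ be the minimum of column $i$ if $p>0$ and its maximum if $p<0$, and let $\Sigma=\sum_im_i$. The functions $a_i(x)=p^{-1}\ln(M_{x,i}/m_i)$, with weights $m_i/\Sigma$, are $p$-balanced of level $-p^{-1}\ln\Sigma$. This proves "$\ge$".

The case $p=0$ is a duality argument, given in Appendix A. ∎

The usual upper bound on capacity takes the following form.

**Lemma 2** (Averaging). *Fix points $x_1,\dots,x_m\in\mathcal X$ with weights $\mu_j$. Let $g(y)$ be the mean $\langle (d(x_j,y))_j\rangle_p$ with these weights. Then $r(p)\le\max_yg(y)$, with equality if $g$ is constant. In particular $r(p)\le\operatorname{rad}\mathcal X$.*

*Proof.* In a balanced family choose $y_i$ with $a_i(y_i)\le0$, so that $a_i\le d(\cdot,y_i)$. By (3),
$$\varphi_p(\rho)=\sum_{i,j}\lambda_i\mu_j\varphi_p(a_i(x_j))\le\sum_i\lambda_i\varphi_p(g(y_i)),$$
which gives the bound. If $g$ is constant, the functions $d(x_j,\cdot)$ themselves form a balanced family of that level. For the last claim take $m=1$. ∎

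For $p<0$ the equality case is the result of [9] for the uniform prior.

### B. A nonexpansive power-mean inequality

For $p<q$ the power-mean inequality says that $\langle a\rangle_p\le\langle a\rangle_q$. We can therefore lower the coordinates of $a$ until the $q$-mean equals the original $p$-mean. The obvious way is to subtract the gap from every coordinate, as the exponential mechanism [20] does when it normalises. But the gap depends on $a$, so this can increase Lipschitz constants. The next lemma shares the gap unequally and avoids any increase.

**Lemma 3.** *For any weights and any real $p<q$ there is a map $T:\mathbb R^k\to\mathbb R^k$ such that, for all $a,a'$:*

1. *$\min_ja_j\le T_i(a)\le a_i$ for every $i$;*
2. *$\langle T(a)\rangle_q=\langle a\rangle_p$;*
3. *$\|T(a)-T(a')\|_\infty\le\|a-a'\|_\infty$.*

*Proof.* Write $a\wedge s$ for the vector $(\min(a_j,s))_j$, and put
$$m_a(s)=\langle a\wedge s\rangle_p,\qquad w_a(s)=e^{ps+(q-p)m_a(s)}.$$
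We have $m_a(s)\le s$, and hence $0<w_a(s)\le e^{qs}$, with equality for $s\le\min_ja_j$. Choose $A\le\min_ja_j$ and define $T_i(a)$ by

$$\int_A^{T_i(a)}e^{qs}\,ds=\int_A^{a_i}w_a(s)\,ds.\tag{4}$$

Changing $A$ changes both sides by the same amount. Taking $A=\min_j a_j$ shows that (4) has a unique solution, and that it satisfies 1).

For 2), apply (3) to $a\wedge s$ and differentiate. Apart from finitely many $s$ we get
$$e^{pm_a(s)}m_a'(s)=e^{ps}\sum_{j:\,a_j>s}\lambda_j .$$
Let $B=\max_j a_j$. Averaging (4) over $i$ gives
$$\sum_i\lambda_i\varphi_q(T_i(a))-\varphi_q(A)=\int_A^{B}w_a(s)\sum_{j:\,a_j>s}\lambda_j\,ds=\int_A^{B}e^{qm_a(s)}m_a'(s)\,ds .$$
The function $m_a$ is continuous, with $m_a(A)=A$ and $m_a(B)=\langle a\rangle_p$. So the last integral is $\varphi_q(\langle a\rangle_p)-\varphi_q(A)$, and 2) follows from (3).

For 3), first suppose $a\le a'$ coordinatewise. Then $m_a\le m_{a'}$, and so $w_a\le w_{a'}$ because $q>p$. Using a common $A$ in (4) gives $T(a)\le T(a')$. Next, $w_{a+c}(s+c)=e^{qc}w_a(s)$ for any constant $c$, so $T(a+c)=T(a)+c$. For arbitrary $a,a'$ and $\delta=\|a-a'\|_\infty$ we therefore have
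$$T(a)\le T(a'+\delta)=T(a')+\delta,$$
and likewise with $a,a'$ exchanged. ∎

For mechanisms the lemma has the following meaning.

**Corollary 4** (Powers of a mechanism). *Let $M\in\mathcal T_\varepsilon$, let $\lambda$ be any weights on its outputs, and let $t>0$. There is $M^{(t)}\in\mathcal T_{t\varepsilon}$, with the same outputs, such that for all $x,y$*
$$M^{(t)}_{x,y}\le\lambda_y^{1-t}(M_{x,y})^{t}\ \text{ if }t\ge1,\qquad M^{(t)}_{x,y}\ge\lambda_y^{1-t}(M_{x,y})^{t}\ \text{ if }t\le1 .$$

*Proof.* The case $t=1$ is trivial. Take $p=\varepsilon$ if $t>1$ and $p=-\varepsilon$ if $t<1$, so that $q=tp$ exceeds $p$. The functions $a_y(x)=p^{-1}\ln(M_{x,y}/\lambda_y)$ are $1$-Lipschitz and have $p$-mean $0$. By Lem. 3, $M^{(t)}_{x,y}=\lambda_ye^{qT_y(a(x))}$ has the required properties. ∎

### C. The capacities as one function

We can now state the main result.

**Theorem 5** (Monotonicity of capacities). *For every compact metric space, $r$ is continuous and non-decreasing on $\mathbb R$, and*
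$$\lim_{p\to-\infty}r(p)=0,\qquad r(0)=\operatorname{mrad}\mathcal X,\qquad\lim_{p\to+\infty}r(p)=\operatorname{rad}\mathcal X.$$

*Proof.* Let $p<q$ and let $(a_i)$ be $p$-balanced of level $\rho$. By the three parts of Lem. 3, the functions $x\mapsto T_i(a(x))$ are each non-positive somewhere, have constant $q$-mean $\rho$, and are $1$-Lipschitz. Hence $r(p)\le r(q)$.

The value at $0$ is given by Lem. 1. Continuity and the two limits are Lems. A1 and A2 in the appendix. ∎

## IV. Universal bounds and exact capacities

### A. Bounds for every privacy type

**Corollary 6** (Comparison of capacities). *For all $\varepsilon>0$,*
$$\mathcal{ML}^\times(\mathcal T_\varepsilon)\ \le\ e^{\varepsilon\operatorname{mrad}\mathcal X}\ \le\ \frac1{1-\mathcal{ML}^+(\mathcal T_\varepsilon)}\ \le\ e^{\varepsilon\operatorname{rad}\mathcal X}.$$
*For every $\mathcal X$, each inequality has the best exponent that is valid for all $\varepsilon$.*

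*Proof.* The inequalities say that $r(-\varepsilon)\le r(0)\le r(\varepsilon)\le\operatorname{rad}\mathcal X$. For optimality, let $\varepsilon\to0$ in the first two and $\varepsilon\to\infty$ in the third. ∎

In particular, every privacy type satisfies

$$\mathcal{ML}^+(\mathcal T_\varepsilon)\ \ge\ 1-\frac1{\mathcal{ML}^\times(\mathcal T_\varepsilon)}.\tag{5}$$

Individual mechanisms can violate (5). Random Response on three secrets with $\varepsilon=\ln2$ has $\mathcal{ML}^\times=3/2$ but $\mathcal{ML}^+=1/4$. The inequality is also sharp, since for the discrete metric both sides tend to $1-e^{-\varepsilon}$ as the number of secrets grows (§V-B).

The monotonicity on each half-line can be restated as follows.

**Corollary 7** (Scaling). *For all $\varepsilon>0$ and real $t\ge1$,*
$$\mathcal{ML}^\times(\mathcal T_{t\varepsilon})\le\mathcal{ML}^\times(\mathcal T_\varepsilon)^t,\qquad 1-\mathcal{ML}^+(\mathcal T_{t\varepsilon})\le\big(1-\mathcal{ML}^+(\mathcal T_\varepsilon)\big)^t.$$

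Composition does not give these laws, even for $t=2$. The first covers all of $\mathcal T_{2\varepsilon}$, including mechanisms that are not built from two members of $\mathcal T_\varepsilon$. For the second, running a mechanism twice yields a sum of column minima that is *at least* the square of the original, which is the wrong direction.

### B. Exact additive capacities

When the two radii coincide, $r$ is constant on $[0,\infty)$.

**Theorem 8** (Exact capacity). *The identity*
$$\mathcal{ML}^+(\mathcal T_\varepsilon)=1-e^{-\varepsilon\operatorname{rad}\mathcal X}$$
*holds for all $\varepsilon>0$ if and only if $\operatorname{mrad}\mathcal X=\operatorname{rad}\mathcal X$. This is the case whenever*

1. *$\mathcal X$ lies in a normed space and contains the centre of a smallest ball enclosing it; or*
2. *$\mathcal X$ is a convex subset of a complete, simply connected Riemannian manifold of non-positive sectional curvature, such as Euclidean or hyperbolic space.*

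*Proof.* The equivalence follows from Thm. 5. In case 1), if the ball has radius $R$, then $\operatorname{rad}\mathcal X\le R$, and the inclusion map shows that $R\le\operatorname{mrad}\mathcal X$. Case 2) is in Appendix B. ∎

In Euclidean space the optimal mechanism is easy to describe. Suppose the smallest ball enclosing $\mathcal X\subset\mathbb R^n$ has radius $R$ and centre $0$. Its centre lies in the convex hull of the points where $\mathcal X$ meets its boundary. By Carathéodory's theorem there are distinct unit vectors $u_1,\dots,u_k$, with $2\le k\le n+1$, and weights $\lambda_i$, such that
$$Ru_i\in\mathcal X,\qquad \sum_i\lambda_iu_i=0.$$

**Definition 4** (Exclusion mechanism). On input $x$, the mechanism $S$ draws independent standard exponential variables $E_1,\dots,E_k$ and reports the index $i$ that minimises
$$u_i\cdot x+\frac{E_i}{\varepsilon\lambda_i}.$$

The output $i$ may be read as the claim "the secret is not $Ru_i$".

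**Theorem 9** (Euclidean domains). *The mechanism $S$ belongs to $\mathcal T_\varepsilon$, and $\mathcal{ML}^+(S)=1-e^{-\varepsilon R}$. If $0\in\mathcal X$, and in particular if $\mathcal X$ is convex, then $S$ attains the additive capacity of the type. If $\mathcal X$ is finite and $0\notin\mathcal X$, that capacity is strictly greater than $1-e^{-\varepsilon R}$.*

*Proof.* Put $a_i(x)=-u_i\cdot x$, so that $\langle a(x)\rangle_0=0$. The mechanism reports the index of the largest of the variables $Z_j=a_j-E_j/(\varepsilon\lambda_j)$, and $\Pr[Z_j\le s]=e^{\varepsilon\lambda_j(\min(a_j,s)-a_j)}$. Integrating the density of $Z_i$ against the other distribution functions gives

$$S_{x,i}=\varepsilon\lambda_i\int_{-\infty}^{a_i(x)}\exp\Big(\varepsilon\sum_j\lambda_j\min(a_j(x),s)\Big)ds=\lambda_ie^{\varepsilon T_i(a(x))},\tag{6}$$

where $T$ is the map (4) with $p=0$ and $q=\varepsilon$.

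Privacy follows from part 3) of Lem. 3. By part 1), $T_i(a(x))\ge-R$ on $\mathcal X$, with equality at $x=Ru_i$. So the column minima sum to $e^{-\varepsilon R}$.

If $0\in\mathcal X$ then $\operatorname{rad}\mathcal X=R$, and Cor. 6 shows that $S$ is optimal. The strict inequality is proved in Appendix B. ∎

The same construction serves consumers with other priors. Under the loss function $\ell_{\rm nib}$ of [4], a consumer names a candidate and loses $1$ if it is the secret. Taking the candidates to be the support $F$ of the prior $\pi$, the expected loss is
$$U_{\rm nib}(\pi,M)=\sum_y\min_{x\in F}\pi_xM_{x,y}.$$

**Theorem 10** (Optimal loss for every prior). *If $\mathcal X\subset\mathbb R^n$ is convex and $\pi$ has finite support $F\subseteq\mathcal X$, then*
$$\min_{M\in\mathcal T_\varepsilon}U_{\rm nib}(\pi,M)=\max_{c\in\mathcal X}\min_{x\in F}\pi_xe^{-\varepsilon|x-c|}.$$

Finally we compare with the Laplace mechanism $L$ on $\mathbb R^n$, whose output density is proportional to $e^{-\varepsilon|y-x|}$.

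**Lemma 11.** *Let $\mathcal X\subset\mathbb R^n$ be convex, with circumradius $R$. Then $L$ attains the additive capacity if and only if $\mathcal X$ is a ball. If $\mathcal X$ is a simplex and $n\ge2$, then*
$$\mathcal{ML}^+(L)\le\varepsilon R\sqrt{\frac{2\ln(n+1)}n}+\frac{\varepsilon^2R^2}{2(n-1)}.$$

Both results are proved in Appendix B. On simplices of fixed circumradius, the additive capacity of $L$ thus tends to zero with the dimension, while that of $S$ stays at $1-e^{-\varepsilon R}$.

## V. Examples of privacy types and their capacities

### A. Privacy types of counts and histograms

Let $\mathcal X=\{0,\dots,N-1\}$ and $\alpha=e^{-\varepsilon}$. Then
$$\mathcal{ML}^+(\mathcal T_\varepsilon)=\begin{cases}1-\alpha^{(N-1)/2}&N\text{ odd},\\ 1-2\alpha^{N/2}/(1+\alpha)&N\text{ even}.\end{cases}$$
The upper bound is Lem. 2 with equal weights on the one or two middle points. The Geometric mechanism $G_{x,y}=\frac{1-\alpha}{1+\alpha}\alpha^{|x-y|}$ has each column minimum at the endpoint farther from $y$, and summing over $y\in\mathbb Z$ gives the same value. So it attains the additive capacity for every $N$, as [4] observed numerically for $N\le6$.

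Now let $\mathcal X$ be the set of histograms of $n$ individuals in $k$ bins. The distance is the number of individuals who must change bin, which is $\frac12\|x-x'\|_1$. By symmetry and convexity, the barycentre is the centre of a smallest enclosing ball within the affine hull of $\mathcal X$. It belongs to $\mathcal X$ when $k$ divides $n$, and then Thm. 8 gives
$$\mathcal{ML}^+(\mathcal T_\varepsilon)=1-e^{-\varepsilon n(1-1/k)}.$$
This is an exact benchmark for a query that has no universally optimal mechanism when $k\ge3$ [3].

### B. Privacy types of the discrete and Hamming metrics

With uniform weights on all points, the function $g$ of Lem. 2 is constant for both metrics. For the discrete metric on $n$ points and for the cube $\{0,1\}^n$ we get, respectively,
$$r(p)=\frac1p\ln\frac{1+(n-1)e^p}{n},\qquad r(p)=\frac np\ln\frac{1+e^p}2 .$$
The two capacity columns in each of the corresponding tables of [4] therefore come from one formula, evaluated at $p=-\ln2$ and $p=\ln 2$. For three bits they are $(4/3)^3\approx2.37$ and $1-(2/3)^3\approx0.70$.

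### C. Privacy types on grids

The Euclidean grid $\{0,\dots,2m\}^2$ contains its centre, so its additive capacity is $1-e^{-\varepsilon m\sqrt2}$. For $m=1$ and $\varepsilon=\ln2$ this is about $0.6248$, matching the computed value $0.62$ in [4].

The grid $\{0,1,2,3\}^2$ has no central point, and here we obtain only bounds. At $\varepsilon=\ln 2$, Thm. 9 shows that its additive capacity exceeds $0.770$. Lem. 2, applied to the four middle points, shows that it is below $0.792$. The computed value is $0.79$.

### D. A privacy type where averaging is not tight

We use a seven-point space of Bergman [14]. It has points $z$, $v_1,v_2,v_3$ and $y_1,y_2,y_3$. Join $z$ to each $v_i$ by an edge of length $1$, join $v_i$ to $y_j$ by an edge of length $2$ whenever $i\ne j$, and take the path metric.

Every point is at average distance at least $8/3$ from $y_1,y_2,y_3$. So every bound supplied by Lem. 2 is at least $8/3-O(|p|)$ as $p\to0$.

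On the other hand, for a nonexpansive map $f$ put $c=\frac12\big(f(v_1)+f(v_2)+f(v_3)-f(z)\big)$. Then
$$2\big(c-f(y_1)\big)=\big(f(v_2)-f(y_1)\big)+\big(f(v_3)-f(y_1)\big)+\big(f(v_1)-f(z)\big)$$
has norm at most $5$, and likewise for $y_2,y_3$. Similar groupings put $c$ within $3/2$ of $f(z)$ and of each $f(v_i)$. Hence $\operatorname{mrad}\mathcal X\le5/2$, and Cor. 6 gives
$$\mathcal{ML}^\times(\mathcal T_\varepsilon)\le e^{5\varepsilon/2}.$$
For small $\varepsilon$ this is strictly better than every averaging bound.

## VI. Conclusion

The two capacities of a metric privacy type are values of one monotone function. At high privacy both are governed by the mapping radius, and at low privacy the additive capacity is governed by the ordinary radius. Where the two radii agree, as they do on convex Euclidean domains, the additive capacity is determined for every $\varepsilon$.

We have not found its exact value for Euclidean sets that omit their circumcentre. The grids computed in [4] are consistent with Lem. 2 being tight for such sets when $p>0$, although §V-D shows that it is not tight for all metrics.

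## Appendix

### A. Results supporting §III

*Proof of Lem. 1 for $p=0$.* Take a $0$-balanced family of level $\rho$. Let $E=\{v\in\mathbb R^k:\sum_i\lambda_iv_i=0\}$ with the maximum norm. The map $f(x)=a(x)-\rho$ is nonexpansive into $E$. Any $c\in E$ has a coordinate $c_i\ge0$, and at a point with $a_i(x)\le0$ we get $\|c-f(x)\|_\infty\ge\rho$. Hence $r(0)\le\operatorname{mrad}\mathcal X$.

Conversely, let $f:\mathcal X\to E$ be nonexpansive, with $R=\inf_c\max_x\|f(x)-c\|>0$. Take $0<\eta<R$ and an $\eta$-net $y_1,\dots,y_k$ of $\mathcal X$. In $E^k$ with the maximum norm, the distance $R'$ from $(f(y_i))_i$ to the diagonal subspace is at least $R-\eta$. By the Hahn–Banach theorem there are $\xi_i\in E^*$ with
$$\sum_i\|\xi_i\|=1,\qquad\sum_i\xi_i=0,\qquad\sum_i\xi_i(f(y_i))=R'.$$
Discard the indices with $\xi_i=0$, and put
$$\lambda_i=\|\xi_i\|,\qquad a_i(x)=\xi_i\big(f(y_i)-f(x)\big)/\lambda_i.$$
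Each $a_i$ is $1$-Lipschitz and vanishes at $y_i$, and $\sum_i\lambda_ia_i\equiv R'$. So $r(0)\ge R-\eta$. Let $\eta\to0$ and take the supremum over $f$. ∎

The next lemma is a partial converse to monotonicity. Together they show that $r$ is continuous.

**Lemma A1.** *If $p<q$ then $r(q)\le\big(1+(q-p)\varphi_q(D)\big)\,r(p)$.*

*Proof.* Take a $q$-balanced family and let $b_i=\min_xa_i(x)\le0$. Replace $a_i$ by $a_i-b_i$, and $\lambda_i$ by weights proportional to $\lambda_ie^{qb_i}$. The family stays balanced, and its level changes by $-\langle b\rangle_q\ge0$. We may therefore assume that each $a_i$ has minimum $0$. Then its values, and the level $\rho$, lie in $[0,D]$.

Let $\kappa=1/\big(1+(q-p)\varphi_q(D)\big)$. Since $e^{qz}=1+q\varphi_q(z)$, for $z\in[0,D]$ we have
$$1+p\kappa\varphi_q(z)=\kappa e^{qz}\big(1+(q-p)\varphi_q(D-z)\big)>0.$$
So the equation $\varphi_p(h(z))=\kappa\varphi_q(z)$ defines a function $h$ on $[0,D]$, with $h(0)=0$, and $e^{ph(z)}$ equals the displayed quantity. Differentiating,
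$$h'(z)=\frac{\kappa e^{qz}}{e^{ph(z)}}=\frac1{1+(q-p)\varphi_q(D-z)}\in[\kappa,1].$$
By (3), the functions $h\circ a_i$ form a $p$-balanced family of level $h(\rho)\ge\kappa\rho$. ∎

**Lemma A2.** *As $\varepsilon\to\infty$, $r(-\varepsilon)\to0$ and $r(\varepsilon)\to\operatorname{rad}\mathcal X$.*

*Proof.* Fix $0<\eta<\operatorname{rad}\mathcal X$ and an $\eta$-net $y_1,\dots,y_k$.

Every $M\in\mathcal T_\varepsilon$ has $\max_xM_{x,y}\le e^{\varepsilon\eta}\sum_iM_{y_i,y}$. Thus $\mathcal{ML}^\times(\mathcal T_\varepsilon)\le ke^{\varepsilon\eta}$ and $\limsup r(-\varepsilon)\le\eta$. This gives the first limit.

For the second, put $R'=\operatorname{rad}\mathcal X-\eta$ and $h_i(x)=\max(0,R'-d(x,y_i))$. At each $x$ at least one $h_i$ vanishes, because some point of $\mathcal X$ is at distance at least $\operatorname{rad}\mathcal X$ from $x$.

Fix $0<\theta\le\frac12$ and let $\beta=\theta/k$. Define a continuous function $\chi$ on $[0,\infty)$ which equals $e^{-\beta s}$ until it reaches the value $\beta$, and thereafter decays exponentially at rate $1-\theta$. Then, with a constant $K$ depending only on $k$ and $\theta$,
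$$|\chi'|\le\beta,\qquad|(\ln\chi)'|\le1-\theta,\qquad\chi(s)\le Ke^{-(1-\theta)s}.$$

The function $Z(x)=\sum_i\chi(\varepsilon h_i(x))$ is $\theta\varepsilon$-Lipschitz and at least $1$, so $\ln Z$ is also $\theta\varepsilon$-Lipschitz. Hence $M_{x,i}=\chi(\varepsilon h_i(x))/Z(x)$ belongs to $\mathcal T_\varepsilon$, and
$$1-\mathcal{ML}^+(M)\le\sum_iM_{y_i,i}\le kKe^{-(1-\theta)\varepsilon R'}.$$
So $\liminf r(\varepsilon)\ge(1-\theta)R'$. Let $\theta,\eta\to0$, and use Lem. 2 for the upper bound. ∎

### B. Results supporting §IV

*Proof of Thm. 8, case 2).* We use two standard facts about such manifolds (see [21, Part II]). Nearest-point projection onto a closed convex set is nonexpansive. Also, for each point $c$, the map $\exp_c^{-1}$ into the tangent space is nonexpansive and preserves distances from $c$.

Let $c$ minimise $\max_{x\in\mathcal X}d(c,x)$ over the manifold. By the first fact we may take $c\in\mathcal X$, so the minimum is $R=\operatorname{rad}\mathcal X$. Let $f=\exp_c^{-1}$ and $W=\{f(x):x\in\mathcal X,\ d(c,x)=R\}$.

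Suppose $0$ is not in the convex hull of $W$. Then some tangent vector has positive inner product with all of $W$. By the first variation formula and compactness, moving $c$ slightly in that direction would decrease the maximum distance, which is impossible.

So $\sum_i\lambda_iw_i=0$ for some $w_i\in W$ and weights $\lambda_i$. Every tangent vector $z$ then satisfies
$$\sum_i\lambda_i|w_i-z|^2=R^2+|z|^2.$$
Thus no ball of radius less than $R$ contains $f(\mathcal X)$, and $\operatorname{mrad}\mathcal X\ge R$. ∎

*Proof of the strict inequality in Thm. 9.* We first locate the tight privacy constraints of $S$. Let $C_i=\{x:a_i(x)=\min_ja_j(x)\}$. By (6),
$$S_{x,i}=\varepsilon\lambda_i\int_0^\infty\exp\Big(\varepsilon\sum_j\lambda_j\min\big(a_j(x),a_i(x)-s\big)\Big)ds .$$
Suppose $S_{x,i}=e^{\varepsilon\delta}S_{x',i}$, where $\delta=|x-x'|>0$. Each minimum is $1$-Lipschitz in $x$ and continuous in $s$, so it must fall by exactly $\delta$ from $x$ to $x'$, for all $j$ and all $s\ge0$.

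Taking $j=i$ gives $x'=x+\delta u_i$. For $j\ne i$ we then have $a_j(x)<a_j(x')+\delta$, since $u_j\ne u_i$. Taking $s=0$ gives
$$\min\big(a_j(x),a_i(x)\big)=\min\big(a_j(x')+\delta,\ a_i(x)\big).$$
This forces $a_j(x)\ge a_i(x)$, and hence also $a_j(x')>a_i(x')$. So a tight pair for column $i$ lies in $C_i$, on a line parallel to $u_i$.

Let $P=\mathcal X\cap\{su_1:s>0\}$, which contains $Ru_1$. It is disjoint from $C_2$, so no tight pair for column $2$ meets $P$. The line $\mathbb Ru_1$ meets $C_1$ only where $s\ge0$, and $0\notin\mathcal X$. So a tight pair for column $1$ that meets $P$ lies entirely in $P$.

In the rows indexed by $P$, multiply column $1$ by $1-\eta$ and add the removed mass to column $2$. All tight constraints are preserved. The others are finite in number, so they still hold for small $\eta>0$. The entry at $(Ru_1,1)$ decreases, while the entries at $(Ru_i,i)$ for $i\ne1$ are unchanged. The column minima of the new mechanism therefore sum to less than $e^{-\varepsilon R}$. ∎

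*Proof of Thm. 10.* For $c\in\mathcal X$, privacy gives $M_{x,y}\ge e^{-\varepsilon|x-c|}M_{c,y}$. Multiplying by $\pi_x$, minimising over $x\in F$ and summing over $y$ proves "$\ge$".

For the converse, let $c$ minimise over $\mathbb R^n$ the convex function
$$H(z)=\max_{x\in F}\big(|x-z|-\varepsilon^{-1}\ln\pi_x\big).$$
Projecting onto $\mathcal X$ does not increase $H$, so we may take $c\in\mathcal X$. The claimed value is then $e^{-\varepsilon H(c)}$.

Since $0$ is a subgradient of $H$ at $c$, there are points $x_i\in F$ attaining the maximum in $H(c)$, weights $\lambda_i$, and vectors $u_i$ such that
$$|u_i|\le1,\qquad u_i\cdot(x_i-c)=|x_i-c|,\qquad\sum_i\lambda_iu_i=0 .$$
Define $S$ by (6) with $a_i(x)=-u_i\cdot(x-c)$. By Lem. 3, $S\in\mathcal T_\varepsilon$ and $S_{x_i,i}\le\lambda_ie^{-\varepsilon|x_i-c|}$. Therefore
$$U_{\rm nib}(\pi,S)\le\sum_i\lambda_i\pi_{x_i}e^{-\varepsilon|x_i-c|}=e^{-\varepsilon H(c)}.\qquad∎$$

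*Proof of Lem. 11.* Place the circumcentre at $0$ and let $Y$ be the output of $L$ on input $0$. Then
$$1-\mathcal{ML}^+(L)=\mathbb E\,e^{-\varepsilon\Delta(Y)},\qquad\Delta(y)=\max_{x\in\mathcal X}|y-x|-|y|\le R .$$
For $y\ne0$ we have $\Delta(y)=R$ exactly when $-Ry/|y|\in\mathcal X$. Since $\Delta$ is continuous, $L$ attains $1-e^{-\varepsilon R}$ exactly when $\mathcal X$ contains the whole sphere of radius $R$. For convex $\mathcal X$ this means that $\mathcal X$ is the ball.

For the second claim, put $\Theta=-Y/|Y|$. Using $1-e^{-t}\le t$ and $\sqrt{1+t}\le1+t/2$,
$$\mathcal{ML}^+(L)\le\varepsilon\,\mathbb E\Big[\max_{x\in\mathcal X}x\cdot\Theta+\frac{R^2}{2|Y|}\Big].$$
The vector $\Theta$ is uniform on the unit sphere, so $\mathbb E\,e^{t\,x\cdot\Theta}\le e^{t^2R^2/(2n)}$ for $|x|\le R$. The maximum is attained at one of the $n+1$ vertices, so its expectation is at most $R\sqrt{2\ln(n+1)/n}$. Finally, $|Y|$ has the Gamma distribution with shape $n$ and rate $\varepsilon$, so $\mathbb E\,|Y|^{-1}=\varepsilon/(n-1)$. ∎
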